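# THE PRICE OF FINITELY MANY SWITCHES IN OPTIMAL CONTROL OF THE HEAT EQUATION WITH IMPLICIT SWITCHING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tracking problems for the Dirichlet heat equation in which a threshold on a scalar sensor selects one of two control domains. We determine how much is lost by allowing only $N$ switches. For the mean value sensor, $C^2$ domains of dimension at most three, and initial states in $H^2\cap H^1_0$, the loss is $O(N^{-1/2})$. The time transformation method attains this order with four minor intervals per major interval. Neither transversality nor existence of a minimizer is assumed. An explicit one-dimensional example, whose control domains touch the boundary, shows that no feasible method can improve the exponent. For a family of sensors in the same geometry, we determine the loss up to constant factors by a resolvent norm of the sensor. Every order $N^{-\alpha}$ with $0<\alpha\le2$ occurs, and the convergence can be arbitrarily slow.

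**Keywords.** Chattering; Hybrid systems; Implicit switching; Lower bounds; Time transformation.

**2020 Mathematics Subject Classification.** 49J20, 49M25, 93C30.

## 1. INTRODUCTION

In a heating process with a safety circuit, a measurement of the temperature decides which heater may be used. The operator can change the active heater only by driving the measurement across a threshold. If alternating between the heaters is profitable, good controls cross the threshold very often. A numerical method resolves finitely many crossings, so one needs to know how many a prescribed accuracy requires.

Hante and Kuchler [6] treat such problems for linear parabolic equations by the time transformation method of Lee et al. [11], Gerdts [5], and Ringkamp et al. [14]. Their model problem [6, Example 2.7] is the heat equation with two control domains, switched by the spatial mean of the state. Under a transversality assumption, they show that each admissible trajectory is represented exactly once the number of major intervals is large enough [6, Lemma 3.13]. That number depends on the trajectory, and no estimate for the optimal value on a given grid follows.

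For explicit switching, error estimates come from relaxation and rounding; see Sager et al. [15] for ordinary differential equations (ODEs) and Hante and Sager [8] for evolution equations. Rounding has been extended to vanishing constraints [9] and applied to implicit switching [7], but it enforces these constraints only approximately. For ODEs with state-dependent dynamics, Barles et al. analyze motion along the interface [1] and trajectories with locally finitely many switches [2]. The closest quantitative work we know is by Caponigro et al. [4]. They bound the cost of truncating a chattering ODE control, given the speed at which its switching times accumulate. We are not aware of earlier matching upper and lower bounds for parabolic problems with an exactly enforced switching rule.

In this work, we compare the optimal value $V_N$ over trajectories with at most $N$ switches with $V=\inf_NV_N$. For the model problem of [6], in dimension at most three and with an initial state in $H^2\cap H_0^1$, we prove
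$$V_N-V\le CN^{-1/2}.$$
Our main contribution is a one-dimensional instance with $V_N-V\ge cN^{-1/2}$. On this instance, accuracy $\eta$ requires on the order of $\eta^{-2}$ minor intervals, whichever integer control function is chosen. If the threshold rule is deleted from the same instance, the gap drops to $O(N^{-2})$.

The slow rate is a parabolic effect. Between two switches the mean must return to the threshold, so the control must compensate the heat that leaves through the boundary. This flux responds to switching at frequency $N$ with an amplitude of order $N^{-1/2}$. The response is correlated with the active mode and therefore enters the cost at first order. For a family of sensors $s\in L^2$, our construction gives
$$V_N-V\asymp\|B(B+\mathrm iN)^{-1}s\|^2,$$
where $B$ is the negative Dirichlet Laplacian. In particular, no rate holds for all bounded sensors.

Section 2 fixes the problem and introduces the example. Section 3 computes the order of the gap in the example. Section 4 proves the general upper bound for the mean value sensor, and Section 5 collects consequences and open questions.

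## 2. PROBLEM FORMULATION

Let $T>0$ and let $\Omega\subset\mathbb R^n$ be a bounded domain of class $C^2$. We set $H=L^2(\Omega)$, $U=L^2(0,T;H)$, and $B=-\Delta$ with $D(B)=H^2(\Omega)\cap H_0^1(\Omega)$. Norms and inner products without subscript refer to $H$, $U$, or $L^2(0,T)$, according to their arguments. We consider
$$\inf\ J(y,u):=\tfrac12\|y-y_{\mathrm d}\|^2+\tfrac\gamma2\|u\|^2\tag{2.1a}$$
over $u\in U$ and measurable $v:(0,T)\to\{1,2\}$, subject to
$$y'+By=F_{v(t)}u,\qquad y(0)=y_0,\tag{2.1b}$$
$$\chi g\ge0\ \text{ a.e.},\qquad\text{where }\chi:=(-1)^v,\quad g:=\langle s,y\rangle-\sigma.\tag{2.1c}$$
A triple $(y,u,v)$ satisfying (2.1b)–(2.1c) is *admissible*, and $g$ is its *signal*. This is formulation (2.6) of [6]. The *mean value sensor* $s\equiv1$ gives [6, Example 2.7] with $r=0$. The following assumption holds throughout.

**Assumption 2.1.**

1. $F_d$ is multiplication by the indicator function of a measurable set $\Omega_d\subset\Omega$, for $d=1,2$.
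2. The sensor $s\in H$ satisfies $F_1s\ne0$ and $F_2s\ne0$.
3. The data satisfy $y_0\in D(B)$, $y_{\mathrm d}\in U$, $\gamma>0$, and $\sigma\in\mathbb R$.

Constants $c,C>0$ depend only on these data, $\Omega$, and $T$. The symbol $\asymp$ denotes a two-sided bound with such constants.

**Definition 2.2.** Let $V_N$ be the infimum of $J$ over admissible triples for which $v$ is piecewise constant with at most $N$ switches, and let $V:=\inf_NV_N$.

Fix a word $\mathsf d\in\{1,2\}^{\mathscr N}$ and divide $(0,T)$ into $M$ *major intervals* of equal length. Let $\widetilde V_M$ be the infimum of $J$ over admissible triples whose mode sequence on each major interval is a subsequence of $\mathsf d$.

The number $\widetilde V_M$ is the value of the transformed problem [6, (3.2)] when the integer control function reads $\mathsf d$ on each major interval. Indeed, a time control assigns to the $\mathscr N$ minor intervals nonnegative durations with sum $T/M$. Rescaling time on the active ones preserves the state equation, the constraints, and the cost; see [6, Lemmas 3.12 and 3.14]. Counting switches gives
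$$\widetilde V_M\ge V_{M\mathscr N}.\tag{2.2}$$

For $f\in U$, we define
$$(Gf)(t):=\int_0^te^{-(t-\tau)B}f(\tau)\,d\tau,\qquad Kf:=\langle s,BGf\rangle_H,\qquad Lf:=\langle s,f\rangle_H-Kf.$$
Young's inequality in each eigenspace of $B$ shows that $BG$ and $BG^*$ have norm at most one on $U$. Hence $G$ and $G^*$ map $U$ into $H^1(0,T;H)\cap L^2(0,T;D(B))$, and $K,L:U\to L^2(0,T)$ are bounded. Since $Gf=(\mathrm{Id}-BG)\int_0^{\cdot}f$, we also have
$$\|Gf\|\le2\Big\|\int_0^{\cdot}f\Big\|.\tag{2.3}$$
The signal of a solution to (2.1b) belongs to $H^1(0,T)$ and satisfies
$$g'=z_0+LF_vu,\qquad z_0(t):=-\langle s,e^{-tB}By_0\rangle.\tag{2.4}$$
For $s\equiv1$, the function $Kf$ is the heat flux through $\partial\Omega$ caused by $f$.

We first show that the signal can be corrected at a cost independent of the switching schedule.

**Lemma 2.3.** *For every measurable $v$ and every $\delta\in L^2(0,T)$, there is $w\in U$ with $w=F_vw$, $Lw=\delta$, and $\|w\|\le C\|\delta\|$. The constant does not depend on $v$.*

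*Proof.* For $\mu\in L^2(0,T)$, put $(R_v\mu)(t):=\mu(t)F_{v(t)}s/\|F_{v(t)}s\|^2$. Then $LR_v=\mathrm{Id}-KR_v$.

We use the norms $\|f\|_\nu:=\|e^{-\nu t}f\|$, in which $R_v$ is bounded by $\max_d\|F_ds\|^{-1}$. Let $s_j$ and $f_j$ be the coefficients of $s$ and $f$ in an orthonormal eigenbasis of $B$ with eigenvalues $\lambda_j$. The Young and Cauchy–Schwarz inequalities give
$$\|Kf\|_\nu\le\sum_j|s_j|\frac{\lambda_j}{\lambda_j+\nu}\|f_j\|_\nu\le\|B(B+\nu)^{-1}s\|\,\|f\|_\nu.$$
By dominated convergence, $\|B(B+\nu)^{-1}s\|\to0$ as $\nu\to\infty$. We can thus fix $\nu$, independently of $v$, such that $KR_v$ has norm at most $1/2$. Then $w:=R_v(\mathrm{Id}-KR_v)^{-1}\delta$ has the stated properties. ☐

Call an admissible triple with finitely many switches *transversal* if $g$ is piecewise linear and its zeros in $(0,T]$ are exactly the switching times. Outside finitely many times, such a triple has $v=1$ if and only if $g<0$. At each switch, the two one-sided derivatives of $g$ have a positive product.

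**Lemma 2.4.** *The values $V_N$ are finite. Restricting to transversal triples changes neither $V_N$ nor $\widetilde V_M$.*

*Proof.* Choose a constant $v$ with $\chi g(0)\ge0$. Lemma 2.3 with $\delta=-z_0$ gives a control with constant signal, so $V_0<\infty$.

Now let an admissible triple have switching times $\pi_1<\dots<\pi_r$. Continuity gives $g(\pi_i)=0$. Let $g_m$ be piecewise linear interpolants of $g$ on grids that contain $0$, $T$, and all $\pi_i$, with mesh sizes tending to zero. Then $\chi g_m\ge0$, and the functions
$$g_m+m^{-1}\chi\operatorname{dist}(\cdot,\{0,\pi_1,\dots,\pi_r\})$$
converge to $g$ in $H^1(0,T)$. They have the initial value $g(0)$ and the required zeros. By Lemma 2.3, they are the signals of controls $u+w_m$ with the same $v$ and $w_m\to0$. ☐

**Remark 2.5.** Assumption 2.3 of [6] asks for transversality along the trajectories of *all* controls. By Lemma 2.3, some control produces a tangential contact. That assumption therefore fails under Assumption 2.1, and in particular for the model problem. Lemma 2.4 shows that our results remain valid if transversality is imposed on the competing trajectories instead.

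The lower bounds will be derived from the following instance.

**Example 2.6.** Let
$$\Omega=(-\tfrac\pi2,\tfrac\pi2),\quad\Omega_1=(-\tfrac\pi2,0),\quad\Omega_2=(0,\tfrac\pi2),\quad\sigma=0,\quad T=\tfrac1{16},$$
and let $\gamma>0$ be arbitrary. The functions $\varphi_j=\sqrt{2/\pi}\cos(jx)$, for odd $j\ge1$, form an orthonormal basis of the even functions in $H$. They satisfy $B\varphi_j=j^2\varphi_j$. We take any even sensor
$$s=\sum_{j\text{ odd}}s_j\varphi_j\in H\qquad\text{with}\qquad s_1=5s_5>0.\tag{2.5}$$
The sensor $s\equiv1$ qualifies, since its coefficients are $s_j=\sqrt{8/\pi}\,\sin(j\pi/2)/j$.

With $\omega(x):=\operatorname{sign}x$ and $\beta(t):=T-t$, we define
$$b:=\varphi_1-\varphi_5,\qquad\kappa:=\frac{\langle s,b\rangle}{\|s\|^2}=\frac{4s_5}{\|s\|^2}>0,\qquad p:=\frac{\kappa s-b}{2\gamma}.$$
Then $p$ is even and $\langle s,p\rangle=0$. Since $b(0)=0$, we have $\omega b\in D(B)$. The initial and desired states are given by
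$$y_0:=TB^{-1}(\omega p),\qquad\bar y:=e^{-tB}y_0+G(\beta\omega p),\qquad y_{\mathrm d}:=\bar y-\omega b-\beta B(\omega b).$$
Both are odd in $x$. As usual for manufactured solutions, $y_{\mathrm d}$ is chosen to produce a prescribed adjoint state, namely
$$G^*(\bar y-y_{\mathrm d})=\beta\omega b.\tag{2.6}$$
Moreover, $\bar y'=-B^{-1}(\mathrm{Id}-e^{-tB})\omega p$. Hence $y_{\mathrm d}\in C^2([0,T];H)$, which covers the regularity required in [6, Assumption 2.1].

## 3. LOWER BOUNDS

Throughout this section we work with Example 2.6, and sums run over odd $j$. We first determine, up to constants, the optimality gap of every fixed schedule. We then optimize over schedules with $N$ switches.

### 3.1. A reformulation by symmetry

Replacing $u$ by $F_vu$ leaves the state unchanged and does not increase the cost, so we may assume $u=F_vu$. Since $F_v=\frac12(1+\chi\omega)$, these controls are exactly those of the form
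$$u=(\chi+\omega)a,\qquad a\in U\text{ even in }x,$$
and they satisfy $\|u\|^2=2\|a\|^2$. The even part of $u$ is $\chi a$, and its odd part is $\omega a$. The semigroup preserves parity, so
$$J=Q(a)+\tfrac12\|G(\chi a)\|^2,\qquad g=\langle s,G(\chi a)\rangle_H,\tag{3.1}$$
where
$$Q(a):=\tfrac12\|e^{-tB}y_0+G(\omega a)-y_{\mathrm d}\|^2+\gamma\|a\|^2.$$
The functional $Q$ does not depend on the schedule. We set
$$\overline V:=Q(\beta p),\qquad\theta:=\beta\chi.$$

**Lemma 3.1.** *Every admissible triple with $u=(\chi+\omega)(\beta p+w)$, where $w$ is even, satisfies*
$$\begin{aligned}J-\overline V={}&\kappa\int_0^T|g|\,dt+\kappa\langle\theta,K(\theta p)\rangle+\kappa\langle K^*\theta,\chi w\rangle+\gamma\|w\|^2\\&+\tfrac12\|G(\omega w)\|^2+\tfrac12\|G(\theta p+\chi w)\|^2.\end{aligned}\tag{3.2}$$

*Proof.* By (2.6), the gradient of $Q$ at $\beta p$ is $\beta b+2\gamma\beta p=\kappa\beta s$. Let $a=\beta p+w$. Since $\langle s,p\rangle=0$, we obtain
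$$Q(a)=\overline V+\kappa\int_0^T\beta\langle s,a\rangle_H\,dt+\gamma\|w\|^2+\tfrac12\|G(\omega w)\|^2.$$
By (3.1), $g'=\chi\langle s,a\rangle_H-K(\chi a)$. The switching rule gives $\chi=\operatorname{sign}g$ a.e. on $\{g\ne0\}$, while $g'=0$ a.e. on $\{g=0\}$. Hence $\chi g'=|g|'$ a.e., and
$$\langle s,a\rangle_H=|g|'+\chi K(\theta p+\chi w).$$
Finally, $\int_0^T\beta|g|'\,dt=\int_0^T|g|\,dt$ because $g(0)=0$ and $\beta(T)=0$. Substitution into (3.1) proves the claim. ☐

We extend $\theta$ by zero to $\mathbb R$. For $\lambda>0$, let
$$r_\lambda(t):=\lambda\int_{-\infty}^te^{-\lambda(t-\tau)}\theta(\tau)\,d\tau,\qquad r_\lambda^*(t):=\lambda\int_t^\infty e^{-\lambda(\tau-t)}\theta(\tau)\,d\tau.$$
The Fourier multiplier $\lambda/(\lambda\pm\mathrm i\xi)$ has real part and squared modulus both equal to $\lambda^2/(\lambda^2+\xi^2)$. By Plancherel's theorem,
$$E_\lambda:=\int_{\mathbb R}\theta r_\lambda\,dt=\|r_\lambda\|_{L^2(\mathbb R)}^2=\|r^*_\lambda\|_{L^2(\mathbb R)}^2\le\|\theta\|^2.\tag{3.3}$$
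We define the *energy* of the schedule by
$$\mathscr E(v):=\sum_js_j^2E_{j^2}.$$
It is positive, because $\theta\neq0$. The next lemma shows that it measures the optimality gap.

**Lemma 3.2.** *Let $v$ be measurable, and let $V(v)$ be the infimum of $J$ over admissible triples with this $v$. Then*
$$\frac{\kappa^2}{4\gamma}\mathscr E(v)\le V(v)-\overline V\le C\mathscr E(v).$$

*Proof.* On $(0,T)$, we have the expansions
$$K(\theta p)=\sum_js_jp_jr_{j^2},\qquad K^*\theta=\sum_js_jr^*_{j^2}\varphi_j,\qquad G(\theta p)=\sum_jj^{-2}p_jr_{j^2}\varphi_j,\tag{3.4}$$
where $p_j:=\langle p,\varphi_j\rangle$. Together with (3.3) and $s_1=5s_5$, they yield
$$\|K^*\theta\|^2\le\mathscr E(v),\qquad\langle\theta,K(\theta p)\rangle=\sum_js_jp_jE_{j^2}=\frac{\kappa\mathscr E(v)+s_5(E_{25}-5E_1)}{2\gamma}.\tag{3.5}$$

We claim that $E_{25}\ge5E_1$. By definition,
$$E_{25}-5E_1=\frac12\int_0^T\!\!\int_0^TP(|t-\tau|)\theta(t)\theta(\tau)\,d\tau\,dt,\qquad P(t):=25e^{-25t}-5e^{-t}.$$
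Since $e^{24T}=e^{3/2}<5$, we have $P>0$, $P'<0$, and $P''>0$ on $[0,T]$. As in Pólya's criterion [13], we write, for $|t|\le T$,
$$P(|t|)=P(T)-P'(T)(T-|t|)_++\int_0^TP''(\ell)(\ell-|t|)_+\,d\ell.$$
Each function $(\ell-|t|)_+$ is the autocorrelation of an indicator function and is therefore positive definite. So is a positive constant, and the claim follows.

For the lower bound, we drop the first and the last two terms in (3.2), all of which are nonnegative. By (3.5) and the claim,
$$J-\overline V\ge\frac{\kappa^2}{2\gamma}\mathscr E(v)-\kappa\,\mathscr E(v)^{1/2}\|w\|+\gamma\|w\|^2\ge\frac{\kappa^2}{4\gamma}\mathscr E(v).$$

For the upper bound, note that $|p_j|\le C|s_j|$ for all $j$, because $s_1,s_5\ne0$. Hence (3.3)–(3.5) give
$$\|K(\theta p)\|^2\le\|p\|^2\mathscr E(v),\qquad|\langle\theta,K(\theta p)\rangle|+\|G(\theta p)\|^2\le C\mathscr E(v).$$
The control $(\chi+\omega)\beta p$ has a signal with derivative $-K(\theta p)$. By Lemma 2.3, adding a correction $(\chi+\omega)w$ with $\|w\|^2\le C\mathscr E(v)$ makes the signal vanish identically. The corrected triple is admissible, and every term in (3.2) is at most $C\mathscr E(v)$. ☐

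### 3.2. Schedules with finitely many switches

It remains to estimate the energy. The first part of the following lemma is a one-dimensional variant of the interpolation between perimeter and negative norms used by Kohn and Otto [10].

**Lemma 3.3.** *Let $\lambda\ge1$ and $N\ge1$.*

*i) If $v$ has at most $N$ switches, then $E_\lambda\ge c\lambda^2/(\lambda^2+N^2)$.*

*ii) If $v$ alternates on $N$ intervals of equal length, then $E_\lambda\le C\lambda^2/(\lambda^2+N^2)$.*

*Proof.* i) We have $\theta=r_\lambda+r_\lambda'/\lambda$. For $\zeta\in H_0^1(0,T)$, integration by parts and $\int\zeta\zeta'=0$ give
$$\langle\theta,\zeta\rangle^2=\langle r_\lambda,\zeta-\zeta'/\lambda\rangle^2\le E_\lambda\big(\|\zeta\|^2+\lambda^{-2}\|\zeta'\|^2\big).$$
Let $Z$ consist of $0$, $T$, and the switching times. We choose
$$\ell:=\frac T{4(N+1)},\qquad\zeta:=\chi\min\{1,\operatorname{dist}(\cdot,Z)/\ell\}\in H_0^1(0,T).$$
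The set $\{|\zeta|<1\}$ has measure at most $2\ell(N+1)=T/2$. Therefore
$$\langle\theta,\zeta\rangle=\int_0^T\beta|\zeta|\,dt\ge\int_{T/2}^T\beta\,dt=\frac{T^2}8,\qquad\|\zeta\|^2\le T,\qquad\|\zeta'\|^2\le\frac{8(N+1)^2}T.$$
This proves i).

ii) Let $\Theta(t):=\int_0^t\theta$. The function $\beta$ is nonnegative and decreasing, and $\chi$ alternates on equal intervals. Thus $|\Theta|\le T^2/N$. For $t\in[0,T]$, integration by parts gives
$$|r_\lambda(t)|=\lambda\Big|\Theta(t)-\lambda\int_0^te^{-\lambda(t-\tau)}\Theta(\tau)\,d\tau\Big|\le\frac{2\lambda T^2}N.$$
For $t>T$, we have $r_\lambda(t)=e^{-\lambda(t-T)}r_\lambda(T)$. Hence $E_\lambda\le C\lambda^2/N^2$. Combining this with $E_\lambda\le\|\beta\|^2$ proves ii). ☐

We express the result in terms of
$$\rho(N):=\|B(B+\mathrm iN)^{-1}s\|^2=\sum_js_j^2\frac{j^4}{j^4+N^2}.$$

**Theorem 3.4.** *In Example 2.6, for every sensor satisfying (2.5) and all $N\ge1$,*
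$$c\,\rho(N)\le V_N-V\le C\rho(N).$$
*No admissible triple attains $V$, even if $v$ is only measurable. For every word $\mathsf d$ of length $\mathscr N$ that contains both modes,*
$$c\,\rho(M\mathscr N)\le\widetilde V_M-V\le C\rho(M),$$
*with constants independent of $M$ and $\mathsf d$.*

*Proof.* Lemmas 3.2 and 3.3 give $V_N-\overline V\asymp\rho(N)$. By dominated convergence $\rho(N)\to0$, and so $V=\overline V$. Non-attainment follows from Lemma 3.2 and $\mathscr E(v)>0$.

The lower bound for $\widetilde V_M$ follows from (2.2). For the upper bound, we use the schedule that is constant on each major interval and alternates between them. ☐

**Corollary 3.5.** *In Example 2.6, the following statements hold.*

*i) For the mean value sensor, $V_N-V\asymp N^{-1/2}$.*

*ii) If $s\in D(B)$, then $V_N-V\asymp N^{-2}$.*

*iii) For every $\alpha\in(0,2)$, some sensor gives $V_N-V\asymp N^{-\alpha}$.*

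*iv) For every positive sequence $\eta_N\to0$, some sensor gives $(V_N-V)/\eta_N\to\infty$.*

*Proof.* Splitting the sum defining $\rho$ gives
$$\rho(N)\asymp N^{-2}\sum_{j^2<N}j^4s_j^2+\sum_{j^2\ge N}s_j^2.$$
This proves ii). If $s_j^2\asymp j^{-1-2\alpha}$ with $0<\alpha<2$, both terms have order $N^{-\alpha}$ for large $N$. This proves iii), and i) is the case $\alpha=1/2$.

For iv), choose a decreasing null sequence $(m_j)$ with $m_j\ge\sup\{\sqrt{\eta_N}:N>(j-2)^2\}$. Put $s_j^2:=m_j-m_{j+2}$ for $j\ge7$, and choose $s_1,s_3,s_5$ to satisfy (2.5). Then $\sum_{j^2\ge N}s_j^2\ge\sqrt{\eta_N}$ for $N>25$. ☐

**Remark 3.6.** The slow rates are caused by the switching rule. If (2.1c) is deleted, (3.1) still gives $J\ge Q(a^*)$, where $a^*$ minimizes $Q$. The optimality condition places $\omega a^*$ in the range of $G^*$, so $a^*\in H^1(0,T;H)$. For the schedule in Lemma 3.3 ii), the primitive of $\chi a^*$ therefore has norm $O(N^{-1})$. By (2.3), the corresponding cost is $Q(a^*)+O(N^{-2})$. With explicit switching, the same data thus have a gap of $O(N^{-2})$.

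## 4. UPPER BOUNDS

In this section, we show that Corollary 3.5 i) is the worst case for the mean value sensor. We return to the general data of Assumption 2.1 and add the following.

**Assumption 4.1.** The dimension satisfies $n\le3$, and $s\equiv1$.

We will reorder the pieces of a nearly optimal trajectory inside each major interval and then restore the signal by Lemma 2.3. The size of the correction is governed by the boundary flux, which we estimate in terms of the norm
$$\|f\|_X:=\operatorname*{ess\,sup}_{x\in\Omega}\|f(\cdot,x)\|_{L^2(0,T)}.$$

### 4.1. Estimates for the boundary flux

Let $k(t):=Be^{-tB}1$. The first estimate in (4.1) below reflects the classical square-root law for the heat content, cf. [3].

**Lemma 4.2.** *We have $k\ge0$ and $\int_0^Tk(t,x)\,dt\le1$ for a.e. $x$. For $0<t\le T$,*
$$\|k(t)\|_{L^1(\Omega)}\le Ct^{-1/2},\qquad\|k(t)\|\le Ct^{-3/4},\qquad\|\partial_tk(t)\|_{L^1(\Omega)}\le Ct^{-3/2}.\tag{4.1}$$

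*Proof.* The semigroup is positive and $0\le e^{-tB}1\le1$. By the semigroup law, $e^{-tB}1$ is nonincreasing in $t$. Since $k=-\partial_te^{-tB}1$, the first two assertions follow.

We expand in an eigenbasis of $B$ and use $\lambda e^{-\lambda t}\le\min\{\lambda,t^{-1}\}$. For every $\zeta\in H_0^1(\Omega)$, this gives
$$\|k(t)\|_{L^1(\Omega)}=\sum_js_j^2\lambda_je^{-\lambda_jt}\le2\|\nabla\zeta\|^2+2t^{-1}\|1-\zeta\|^2.$$
Take $\zeta=\min\{1,\operatorname{dist}(\cdot,\partial\Omega)/\sqrt t\}$. The boundary strip of width $\sqrt t$ has measure at most $C\sqrt t$, which proves the first estimate. The same expansion gives $\|k(t)\|^2\le t^{-1}\|k(t)\|_{L^1(\Omega)}$, and hence the second.

For the third, we use a theorem of Ouhabaz [12]: a self-adjoint semigroup on $L^2(\Omega)$ that is dominated by the Gaussian semigroup extends to a holomorphic semigroup on $L^1(\Omega)$. It applies to the Dirichlet heat semigroup and yields
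$$\|Be^{-tB}f\|_{L^1(\Omega)}\le Ct^{-1}\|f\|_{L^1(\Omega)},\qquad0<t\le T.$$
It remains to note that $\partial_tk(t)=-Be^{-tB/2}k(t/2)$. ☐

In particular, $k\in L^1(0,T;H)$, and
$$Kf=\int_\Omega k(\cdot,x)*f(\cdot,x)\,dx,\qquad(K^*\mu)(t,x)=\int_t^Tk(\tau-t,x)\mu(\tau)\,d\tau,\tag{4.2}$$
where $*$ denotes convolution over $(0,t)$. Let $h:=T/M$, and let $\Pi$ replace a function of time by its average on each major interval.

**Lemma 4.3.** *If $\|f\|_X<\infty$, then*
$$\|(\mathrm{Id}-\Pi)Kf\|\le C\sqrt h\,\|f\|_X.$$
*If in addition $\Pi f=0$, then $\|Kf\|\le C\sqrt h\,\|f\|_X$. Moreover, $\|(\mathrm{Id}-\Pi)z_0\|\le C\sqrt h$.*

*Proof.* By the Minkowski and Young inequalities, an operator defined like $K$ in (4.2) maps $X$ into $L^2(0,T)$. Its norm is at most the $L^1((0,T)\times\Omega)$ norm of its kernel.

Put $k_h(t):=(t/h)k(h)$ for $t<h$ and $k_h(t):=k(t)$ for $t\ge h$. Let $K_h$ be the operator with kernel $k_h$. By (4.1),
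$$\|k-k_h\|_{L^1((0,T)\times\Omega)}\le Ch^{1/2},\qquad\|\partial_tk_h\|_{L^1((0,T)\times\Omega)}\le Ch^{-1/2}.$$
The first bound reduces both assertions on $K$ to the same assertions on $K_h$.

Since $k_h(0)=0$, the second bound gives $\|(K_hf)'\|\le Ch^{-1/2}\|f\|_X$. Poincaré's inequality on each major interval proves the first assertion.

If $\Pi f=0$, the primitive $\Phi:=\int_0^\cdot f$ vanishes at all grid points, so $\|\Phi\|_X\le h\|f\|_X$. The second assertion follows from $K_hf=\int_\Omega\partial_tk_h*\Phi\,dx$.

Finally, $z_0'=\langle k,By_0\rangle_H\in L^1(0,T)$ by (4.1). Summing the squared oscillations of $z_0$ over the major intervals gives $\|(\mathrm{Id}-\Pi)z_0\|^2\le h\|z_0'\|_{L^1(0,T)}^2$. ☐

A bound on the cost controls $u$ only in $U$. The next lemma supplies the stronger bound, uniformly in the number of switches.

**Lemma 4.4.** *For every admissible triple with $J\le V+1$, there is an admissible triple with the same $v$, the same signal, no larger cost, and a control satisfying $u=F_vu$ and $\|u\|_X\le C$.*

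*Proof.* Keep $v$ and $g$ fixed, and minimize $J$ over the nonempty closed affine set
$$\{u\in U:LF_vu=g'-z_0\}.$$
By strong convexity there is a minimizer $u$. It is admissible by (2.4), and $\|u\|+\|y-y_{\mathrm d}\|\le C$.

The operator $LF_v$ is onto by Lemma 2.3. Hence there is a multiplier $\mu\in L^2(0,T)$ such that
$$\gamma u+F_vq=F_vL^*\mu,\qquad q:=G^*(y-y_{\mathrm d}).\tag{4.3}$$
In particular, $u=F_vu$. We test (4.3) with the function $w$ from Lemma 2.3 for $\delta=\mu$ and obtain
$$\|\mu\|^2=\langle\gamma u+F_vq,w\rangle\le C\|\mu\|.$$
Thus $\|\mu\|\le C$.

We have $L^*\mu=\mu\cdot1-K^*\mu$. By (4.2), Young's inequality, and the first two assertions of Lemma 4.2, it follows that $\|L^*\mu\|_X\le2\|\mu\|$. Since $n\le3$, the space $D(B)$ embeds into $L^\infty(\Omega)$, and so
$$\|q\|_X\le\|q\|_{L^2(0,T;L^\infty(\Omega))}\le C\|Bq\|\le C.$$
The claim now follows from (4.3). ☐

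### 4.2. Rearrangement of the switching schedule

The signal vanishes at every switch. The pieces between consecutive switches can therefore be permuted without breaking its continuity. We combine this observation with the preceding estimates.

**Theorem 4.5.** *Let Assumptions 2.1 and 4.1 hold. Suppose that $\mathsf d$ contains both $(1,2,1)$ and $(2,1,2)$ as subsequences, for instance $\mathsf d=(1,2,1,2)$. Then, for all $M,N\ge1$,*
$$0\le\widetilde V_M-V\le CM^{-1/2},\qquad0\le V_N-V\le CN^{-1/2}.$$
*Both orders are exact in Example 2.6 with $s\equiv1$, for each fixed such word.*

*Proof.* Let $0<\eta\le1$. Choose an admissible triple $(y,u,v)$ with finitely many switches and $J(y,u)\le V+\eta$. By Lemma 4.4, we may assume that $u=F_vu$ and $\|u\|_X\le C$.

*Rearrangement.* Cut each major interval at the switching times in its interior. Keep the first and the last piece in place, and let $d$ be the mode of the first piece. Reorder the remaining pieces by translations so that those with mode $d$ come first.

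Let $\psi$ map each new time to the corresponding old time. Up to finitely many points, $\psi$ is a measure-preserving bijection of each major interval. We set
$$\tilde v:=v\circ\psi,\qquad\tilde u:=u\circ\psi,\qquad\tilde g:=g\circ\psi.$$
On each major interval, the mode sequence of $\tilde v$ is a subsequence of $(1,2,1)$ or of $(2,1,2)$.

The signal $g$ vanishes at both ends of every moved piece. Hence $\tilde g\in H^1(0,T)$, with $\tilde g(0)=g(0)$ and $\tilde g'=g'\circ\psi$. We also have $(-1)^{\tilde v}\tilde g\ge0$ and
$$\tilde u=F_{\tilde v}\tilde u,\qquad\|\tilde u\|=\|u\|,\qquad\|\tilde u\|_X=\|u\|_X,\qquad\Pi(\tilde u-u)=0.$$

*Correction.* By (2.4), a control $\tilde u+w$ with $w=F_{\tilde v}w$ has the signal $\tilde g$ if and only if
$$Lw=\delta:=(z_0\circ\psi-z_0)-\big((Ku)\circ\psi-Ku\big)+K(\tilde u-u).$$
For every $z\in L^2(0,T)$, we have $(\Pi z)\circ\psi=\Pi z$, and therefore
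$$\|z\circ\psi-z\|\le2\|(\mathrm{Id}-\Pi)z\|.$$
Lemma 4.3 now bounds each of the three terms of $\delta$ by $C\sqrt h$. Lemma 2.3 provides a correction with $\|w\|\le C\sqrt h$. With the associated state $\tilde y$, the triple $(\tilde y,\tilde u+w,\tilde v)$ is admissible and competes in the definition of $\widetilde V_M$.

*Cost.* Since $\Pi(\tilde u-u)=0$, the primitive of $\tilde u-u$ has norm at most $2h\|u\|$. By (2.3),
$$\|\tilde y-y\|\le\|G(\tilde u-u)\|+\|Gw\|\le C\sqrt h.$$
Together with $\|\tilde u+w\|\le\|u\|+C\sqrt h$, this gives
$$\widetilde V_M\le J(\tilde y,\tilde u+w)\le V+\eta+C\sqrt h.$$
The constant depends neither on $\eta$ nor on the number of switches of $v$. Letting $\eta\downarrow0$ proves the first estimate.

For $N\ge4$, the second estimate follows from (2.2) with $\mathsf d=(1,2,1,2)$ and $M=\lfloor N/4\rfloor$. For $N<4$, it follows from $V_0<\infty$. Exactness is given by Theorem 3.4 and Corollary 3.5 i). ☐

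**Remark 4.6.** Contact between the control domains and $\partial\Omega$ matters for the lower bound. Suppose that $\Omega_1\cup\Omega_2$ is relatively compact in $\Omega$ and that $y_0\in D(B^2)$, as in the numerical experiment of [6].

Extended by $1$ to negative times, $e^{-tB}1$ solves the heat equation in $\mathbb R\times\Omega$ in the sense of distributions. It is therefore smooth there, so $k$ and $\partial_tk$ are bounded on $(0,T)\times(\Omega_1\cup\Omega_2)$. Moreover, $z_0$ is Lipschitz continuous. For controls supported in $\Omega_1\cup\Omega_2$, Lemma 4.3 then holds with $h$ in place of $\sqrt h$. The proof of Theorem 4.5 gives $V_N-V\le C/N$ in this case.

## 5. CONCLUSION

We determined the worst-case price of restricting the number of switches in the model problem of [6], for dimensions up to three and initial states in $H^2\cap H_0^1$. Its order is $N^{-1/2}$. The time transformation with four minor intervals attains this order without a transversality assumption. The lower bound applies to every feasible trajectory with $N$ switches, so no other integer control function, adaptive grid, or rounding strategy can improve it while respecting the switching rule. For general sensors in $L^2$, the convergence can be arbitrarily slow.

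Two questions remain open here. The three-letter word $(1,2,1)$ used in [6] attains the optimal order in Example 2.6, but our general upper bound also needs the pattern $(2,1,2)$. We also do not know whether the order $N^{-1}$ in Remark 4.6 is sharp for interior control domains.
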